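\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sign}{\mathrm{sign}}

\title{A One-Pass Neural Network Algorithm for KL Divergence Estimation with Optimal Error Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
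\maketitle

\begin{abstract}
Neural estimators of the Kullback--Leibler (KL) divergence train a network to maximize the Donsker--Varadhan lower bound. For distributions on $\R^n$ with a smooth log density ratio, Foss and Lamperski gave an algorithm with $m$ random ReLU features whose bound is within $O(m^{-1/2}+T^{-1/3})$ of the divergence after $T$ samples. In this paper, we determine the optimal order of this error. Under the same assumptions, with the same ReLU features and the same $O(mn)$ cost per sample, we give a one-pass algorithm with error
$$O\big(m^{-1-3/n}+T^{-\frac{n+6}{2n+6}}\big),$$
and we prove that no algorithm can improve either term. The algorithm also trains a cosine network, whose width term $m^{-1-6/n}$ is optimal among all features drawn in advance. This network yields a numerical estimate of the divergence that is asymptotically normal with the efficient variance, using only $m\gg T^{n/(2n+12)}$ neurons.
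\end{abstract}

\section{Introduction}

The KL divergence, and mutual information in particular, is often estimated by maximizing a variational lower bound over a neural network \cite{belghazi}. Most guarantees for this method assume that the maximization is solved exactly. Foss and Lamperski \cite{foss} analyzed an actual algorithm, which trains the output layer of a random feature ReLU network in one pass over the data. They bounded the gap between the divergence and the learned lower bound by $O(m^{-1/2}+T^{-1/3})$. This paper finds the best possible order of that gap in both $m$ and $T$, and gives an algorithm that attains it.

\paragraph*{Related Work.}
Nguyen, Wainwright and Jordan \cite{nguyen} studied exact empirical maximizers over function classes of bounded entropy. They obtained the rate $T^{-1/2}$ for the divergence and nonparametric rates for the density ratio. Our exponent of $T$ is the classical one for Sobolev smoothness $n/2+3$, as their theory would suggest. Sreekumar and Goldfeld \cite{sreekumar} proved an error of $O(m^{-1/2}+T^{-1/2})$ for the exact maximizer over shallow networks. Fast rates for batch kernel estimators of the ratio appear in \cite{zellinger}. Bach \cite{bach} gave a closed-form spectral estimator with convergence guarantees, which costs $O(m^2T+m^3)$ for $m$ fixed features. None of these guarantees is for a one-pass method with linear cost per sample.

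For linear combinations of $m$ well-distributed ReLU neurons, Liu, Mao and Xu \cite{liu25} proved the squared $L^2$ approximation rate $m^{-1-3/n}$ on Sobolev spaces, with a logarithmic loss for random neurons. He and Tian \cite{he} obtained a randomized approximation without the logarithm. Lower bounds of order $m^{-1}\underline h^{3}$ for the squared error, where $\underline h$ is the minimal separation of the hidden parameters, are proved on the sphere in \cite{mao} and on Euclidean domains in \cite{liu26}. Independent neurons have $\underline h$ of order $m^{-2/n}$, so for them these bounds give only $m^{-1-6/n}$.

\paragraph*{Contribution.}
The main contribution is a one-pass algorithm whose gap is $O(m^{-1-3/n}+T^{-(n+6)/(2n+6)})$ in the setting of \cite{foss} (Theorem~\ref{thm:main}), together with matching lower bounds (Theorem~\ref{thm:lower}). In every dimension, the two terms decay faster than $m^{-1}$ and $T^{-1/2}$. There are no logarithms in $m$ or $T$, and only the ratio of the two distributions is assumed to be regular. The lower bound in $m$ allows arbitrary output coefficients and closes the gap for independent neurons described above.

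As a secondary contribution, we analyze a numerical estimate computed from the same data stream. The theorem of \cite{foss} concerns a population objective, which cannot be evaluated from the samples.

\section{A KL Divergence Estimator with Optimal Error Rates}

\paragraph*{Notation.}
$B_R$ is the closed Euclidean ball of radius $R$ about the origin of $\R^n$, and $A_{n-1}$ is the area of the unit sphere $\Sph^{n-1}$. We write $\sigma(t)=\max\{0,t\}$, $\|\cdot\|_\Q$ for the norm of $L^2(\Q)$, and $\Pi_\Theta$ for the projection onto a convex set $\Theta$. Outside Appendix~\ref{app:lower}, $C$ is a universal constant that may change from line to line.

\subsection{Background: Variational Gaps}

Let $\psi^\star=\log(d\Prob/d\Q)$ be bounded, and let $D=D_{KL}(\Prob\|\Q)=\E_\Prob[\psi^\star]$. For a bounded function $\psi$, set
\begin{align*}
\cG(\psi)&=D-\E_\Prob[\psi]+\log\E_\Q[e^\psi],\\
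\cE(\psi)&=D-\E_\Prob[\psi]+\E_\Q[e^\psi]-1=\E_\Q\big[e^\psi-e^{\psi^\star}-e^{\psi^\star}(\psi-\psi^\star)\big].
\end{align*}
These are the gaps in the Donsker--Varadhan bound and in the bound of \cite{nguyen}. They satisfy
$$0\le \cG(\psi)=\min_{c\in\R}\cE(\psi+c)\le\cE(\psi).$$

As in \cite{foss}, let $(w_i,b_i)$, $i=1,\dots,m$, be independent and uniform on $\Sph^{n-1}\times[-R,R]$, and let $\phi(x)\in\R^m$ have entries $\sigma(w_i^\top x+b_i)$. The quantity bounded in \cite[Theorem 1]{foss} is the expectation of $\cG(\phi^\top\bar\theta_T)$ given the hidden layer, where $\bar\theta_T$ is the output of the algorithm.

\subsection{Algorithm}\label{ss:alg}

Alongside the ReLU network, the algorithm keeps a cosine network
$$\Psi_u(x)=\sum_{i=1}^{m'}a_iu_i\varphi_i(x),\qquad u\in U=[-1,1]^{m'},\qquad m'\le 2m.$$
The features $\varphi=(\varphi_i)$, the weights $a_i>0$, the step sizes $\gamma$ and $\alpha$, and a Euclidean ball $\Theta\subset\R^m$ are specified in the next two subsections. Step $k=1,2,\dots$ receives an independent sample $(x_k,y_k)$ from $\Prob\otimes\Q$.

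The steps are grouped into epochs $l=0,1,\dots$, and epoch $l$ has $2N$ steps with $N=2^l$. It starts from a vector $\bar u_l$, with $\bar u_0=0$. We write $\Psi^{(k)}=\Psi_{\bar u_l}$ for every step $k$ of the epoch. The first $N$ steps accumulate the average
$$G=\frac1N\sum_k\Big(e^{\Psi_{\bar u_l}(y_k)}\varphi(y_k)-\varphi(x_k)\Big).$$
Let $y_0',\dots,y_{N-1}'$ be the $\Q$-samples of the last $N$ steps. Starting from $u_0=\bar u_l$, these steps compute
\begin{equation}\label{eq:inner}
u_{t+1}=\Pi_U\Big(u_t-\gamma\Big[G+\big(e^{\Psi_{u_t}(y_t')}-e^{\Psi_{\bar u_l}(y_t')}\big)\varphi(y_t')\Big]\Big),
\qquad \bar u_{l+1}=\frac1N\sum_{t=1}^Nu_t.
\end{equation}
At every step, the ReLU network is moved toward the cosine network. Starting from $\theta_1=0$,
\begin{equation}\label{eq:lms}
\theta_{k+1}=\Pi_\Theta\Big(\theta_k-\alpha\big(\phi(y_k)^\top\theta_k-\Psi^{(k)}(y_k)\big)\phi(y_k)\Big).
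\end{equation}
After any number $T$ of steps, the outputs are
$$\bar\theta_T=\frac1T\sum_{k=1}^T\theta_k,\qquad
\widehat D_T=\frac1T\sum_{k=1}^T\Big(\Psi^{(k)}(x_k)-e^{\Psi^{(k)}(y_k)}+1\Big).$$
Once the hidden layers are drawn, a step costs $O(mn)$ operations. No samples are stored, and $T$ need not be known in advance.

Recursion \eqref{eq:inner} is a projected form of the streaming variance-reduced gradient method of \cite{frostig,johnson}. Recursion \eqref{eq:lms} is the least mean squares rule, used here to copy one model into another as in \cite{bucilua}. Evaluating each sample before training on it is the idea of online one-step estimators \cite{laan}.

\subsection{Random Feature Approximation Results}\label{ss:approx}

For $g(x)=\int_{\R^n} e^{2\pi\mathrm i\,\omega^\top x}\hat g(\omega)\,d\omega$, the smoothness norm of \cite{foss} is
$$\|g\|_{F^{n+3}}=\operatorname*{ess\,sup}_{\omega}\,|\hat g(\omega)|\big(1+(2\pi\|\omega\|_2)^{n+3}\big).$$
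We always take $g$ to be the continuous function given by this integral. For $\rho>0$, set
$$K=\frac{2A_{n-1}}{(2\pi)^n}\rho,\qquad C_\Theta=(2R+4+3\sqrt n+4R^{-1})K,\qquad \Lambda=4(n+1)\big(R+(n+3)^2\big).$$
The constant $C_\Theta$ is the one used in \cite{foss}. In both propositions below, $\Q$ is any probability measure on $B_R$, and
\begin{equation}\label{eq:target}
\psi^\star=g-\xi,\qquad \|g\|_{F^{n+3}}\le\rho,\qquad |\xi|\le 2K/3.
\end{equation}
The propositions are proved in Appendix~\ref{app:approx}.

\begin{proposition}\label{prop:relu}
For $\delta\in(0,1)$, with probability at least $1-\delta$ there is $\theta^\circ$ with $\|\theta^\circ\|_2\le24C_\Theta/\sqrt m$ and
$$\|\phi^\top\theta^\circ-\psi^\star\|_\Q^2\le Cn^{7/2}R^2C_\Theta^2\left(\frac{\log(e/\delta)}{m}\right)^{1+3/n}.$$
\end{proposition}

The exponent is that of \cite{liu25,he}. We need it for independent neurons and an arbitrary measure $\Q$, together with the coefficient bound.

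We now define the cosine layer. For $\nu\in\Z^n$, let
$$\bar a_\nu=6\rho\Lambda^{-n}\max\{1,2\pi\|\nu\|_2/\Lambda\}^{-n-3}+K\mathbf 1_{\nu=0}.$$
For real $d\ge1$, let $\cK_d$ be the largest cube $\{-N,\dots,N\}^n$ with at most $d$ points, and let $\tau(d)=\sum_{\nu\notin\cK_d}\bar a_\nu$. The features are $\varphi_i(x)=\cos(2\pi\nu_i^\top x/\Lambda-\pi/4)$, with frequencies of two kinds:
\begin{itemize}
\item every $\nu_i\in\cK_m$, with weight $a_i=\bar a_{\nu_i}$;
\item $m$ independent draws from the distribution $\bar a_\nu/\tau(m)$ on $\Z^n\setminus\cK_m$, each with weight $a_i=\tau(m)/m$.
\end{itemize}

\begin{proposition}\label{prop:cos}
The weights satisfy $\sum_ia_i\le6K$. For each $d\ge1$ there is a set $I$ of at most $2d$ indices with $\sum_{i\notin I}a_i\le2K\Lambda^3d^{-3/n}$. For $\delta\in(0,1)$, with probability at least $1-\delta$ there is $u^\circ\in U$ with
$$\|\Psi_{u^\circ}-\psi^\star\|_\Q^2\le12K^2\Lambda^6\,m^{-1-6/n}\log(e/\delta).$$
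\end{proposition}

\subsection{Main Result: Error Bounds}

The assumptions are those of \cite{foss}.

\begin{assumption}\label{as:support}
Both $\Prob$ and $\Q$ are concentrated on a set $\Omega\subset B_R$.
\end{assumption}

\begin{assumption}\label{as:smooth}
On $\Omega$ we have $\log(d\Prob/d\Q)=g-\xi$, for a constant $\xi$ and a function $g:\R^n\to\R$ with $\|g\|_{F^{n+3}}\le\rho$.
\end{assumption}

The remaining parameters of the algorithm are
$$B=6K,\qquad\gamma=\frac{1}{64Be^B},\qquad\alpha=\frac1{4R^2m},\qquad\Theta=\Big\{\theta:\|\theta\|_2\le\frac{24C_\Theta}{\sqrt m}\Big\}.$$
Let $\cH$ denote the two hidden layers, which are independent of the data, and set
$$\beta=\frac{n+6}{2n+6}\in\Big(\frac12,\frac78\Big],\qquad V=\mathrm{Var}_\Prob(\psi^\star)+\mathrm{Var}_\Q(e^{\psi^\star}).$$
Our main theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:support} and \ref{as:smooth} hold, and let $m\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\cH$, the following bounds hold for all $T\ge1$.
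\begin{enumerate}
\item[(a)] The ReLU network satisfies
$$0\le\E\big[\cG(\phi^\top\bar\theta_T)\,\big|\,\cH\big]\le C\Lambda^6e^{54RC_\Theta}\left(\Big(\frac{\log(6/\delta)}m\Big)^{1+3/n}+T^{-\beta}\right).$$
\item[(b)] The cosine network satisfies
$$\E\big[\cG(\Psi^{(T)})\,\big|\,\cH\big]\le\epsilon_{m,T}:=\Lambda^6e^{18K}\Big(m^{-1-6/n}\log(6/\delta)+T^{-\beta}\Big).$$
\item[(c)] The numerical estimate satisfies
$$\E\big[|\widehat D_T-D|\,\big|\,\cH\big]\le\sqrt{V/T}+3\epsilon_{m,T}.$$
\end{enumerate}
Moreover, if $T\to\infty$ and $m/T^{n/(2n+12)}\to\infty$, then $\sqrt T(\widehat D_T-D)$ converges in distribution to a normal law with mean $0$ and variance $V$.
\end{theorem}

The next theorem shows that every exponent in (a) and (b) is optimal. It is proved in Appendix~\ref{app:lower}. Call a pair $(\Prob,\Q)$ \emph{admissible} if it satisfies Assumptions~\ref{as:support} and \ref{as:smooth}.

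\begin{theorem}\label{thm:lower}
For all $n\ge1$ and $R,\rho>0$ there is $c>0$ with the following properties.
\begin{enumerate}
\item[(a)] There is an admissible pair such that for every $m\ge 1$, with probability at least $1/2$,
$$\inf_{\theta\in\R^m}\cG(\phi^\top\theta)\ge c\,m^{-1-3/n}.$$
\item[(b)] For every $T\ge 1$ and every possibly randomized algorithm that maps $T$ samples from $\Prob\otimes\Q$ to a bounded function $\widehat\psi$, some admissible pair has $\E[\cG(\widehat\psi)]\ge c\,T^{-\beta}$.
\item[(c)] For every fixed or random linear space $\cV$ of bounded functions with $\dim\cV\le m$, some admissible pair has $\E[\inf_{\psi\in\cV}\cG(\psi)]\ge c\,m^{-1-6/n}$.
\end{enumerate}
\end{theorem}

Integrating the tail bound of Theorem~\ref{thm:main}(a) and comparing with Theorem~\ref{thm:lower}(a,b) gives the exact order.

\begin{corollary}
Up to constant factors depending only on $(n,R,\rho)$,
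$$\inf_{\widehat\theta}\ \sup_{(\Prob,\Q)\ \mathrm{admissible}}\E\big[\cG(\phi^\top\widehat\theta)\big]\asymp m^{-1-3/n}+T^{-\frac{n+6}{2n+6}},$$
where the infimum is over all algorithms that see the hidden layer and $T$ samples.
\end{corollary}

\begin{remark}
The experiments in \cite{foss} use $n=2$ and $n=5$. In these dimensions, Theorem~\ref{thm:main}(a) replaces $m^{-1/2}+T^{-1/3}$ by $m^{-5/2}+T^{-4/5}$ and $m^{-8/5}+T^{-11/16}$. For fixed $(n,R,\rho)$, part (c) estimates $D$ to accuracy $\varepsilon$ in $O(\varepsilon^{-2-n/(n+6)})$ operations, whereas the bound of \cite{foss} requires order $\varepsilon^{-5}$ operations to reach a gap of $\varepsilon$. The number $V$ is the nonparametric efficiency bound for the KL divergence; see \cite{berrett}.
\end{remark}

\begin{remark}
Theorem~\ref{thm:main} concerns the algorithm of Subsection~\ref{ss:alg}, and we make no claim about the recursion in \cite{foss}. As in that paper, the algorithm needs $R$ and $\rho$, and the constants are polynomial in $n$ apart from an exponential in $RC_\Theta$. Our constants in (a) are larger than theirs and have not been optimized. Optimality refers to the dependence on $m$ and $T$.
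\end{remark}

\section{Conclusion}

We determined the optimal Donsker--Varadhan gap for random feature ReLU networks and attained it in one pass with linear cost per sample. The same pass gives an asymptotically efficient estimate of the divergence. The results are theoretical, and the algorithm has not been tested numerically. We have not addressed the best dependence on $\rho$, adaptation to unknown $\rho$, or dependent data.

\appendix

\section{Elementary Background Results}

The first part of the following lemma is used for upper bounds. The second is used for lower bounds, where the size of $\psi$ is not controlled.

\begin{lemma}\label{lem:gap}
(a) If $|\psi|\le b$ and $|\psi^\star|\le b$, then
$$\tfrac12e^{-b}\|\psi-\psi^\star\|_\Q^2\le\cE(\psi)\le\tfrac12e^b\|\psi-\psi^\star\|_\Q^2,\qquad\|e^\psi-e^{\psi^\star}\|_\Q^2\le2e^b\cE(\psi).$$
(b) If $\psi^\star\ge-1$, $|\eta|\le1/3$ and $\E_\Q[\eta]=0$, then every bounded $\psi$ satisfies
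$$\cG(\psi)\ge\E_\Q[\eta(\psi^\star-\psi)]-3\|\eta\|_\Q^2.$$
\end{lemma}

\begin{proof}
(a) The first two inequalities follow from Taylor's theorem. For the third, the integrand of $\cE$ equals
$$\int_{\psi^\star}^{\psi}(e^t-e^{\psi^\star})\,dt\ge e^{-b}\int_{\psi^\star}^\psi(e^t-e^{\psi^\star})e^t\,dt=\tfrac12e^{-b}(e^\psi-e^{\psi^\star})^2.$$

(b) For $s<1$ we have $\sup_t\{st-(e^{-t}-1+t)\}=(1-s)\log(1-s)+s\le s^2$. Put $t=\psi^\star-\psi-c$ and $s=\eta e^{-\psi^\star}\le e/3$. The integrand of $\cE(\psi+c)$ is then $e^{\psi^\star}(e^{-t}-1+t)\ge\eta t-3\eta^2$. Integrate and minimize over $c$.
\end{proof}

\section{Smooth Functions and Approximation}\label{app:approx}

Let $p=n+3$ and $\bar g(\omega)=\rho\max\{1,2\pi\|\omega\|_2\}^{-p}$. Then $|\hat g|\le\bar g$ almost everywhere. Polar coordinates and the triangle inequality give, for all $t>0$,
\begin{equation}\label{eq:envelope}
\int\bar g\le\frac{2K}3,\qquad\int_{2\pi\|\omega\|_2\ge t}\bar g\le\frac{K}{6t^3},\qquad\bar g(\omega-\omega')\le\bar g(\omega)(1+2\pi\|\omega'\|_2)^p.
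\end{equation}
In particular $|g|\le2K/3$. Under Assumption~\ref{as:smooth} we have $e^\xi=\E_\Q[e^g]$, so \eqref{eq:target} holds.

\subsection{Approximating a Neuron as a Function of Its Parameters}

Let $\mu$ be the uniform probability measure on $\Sph^{n-1}\times[-R,R]$. For $v=(w,b)$, write $\sigma_x(v)=\sigma(w^\top x+b)$.

\begin{lemma}\label{lem:space}
For every $d>0$ there is a finite-dimensional space of bounded functions whose orthogonal projection $\Pi$ in $L^2(\mu)$ has a kernel $k$ with $\sup_vk(v,v)\le d$, and which satisfies
$$\sup_{x\in B_R}\|\sigma_x-\Pi\sigma_x\|_{L^2(\mu)}^2\le CR^2n^{7/2}d^{-3/n}.$$
For $d<1$ the space is $\{0\}$.
\end{lemma}

\begin{proof}
Let $q=\lfloor d^{1/n}/(8\sqrt n)\rfloor$. If $q=0$, the space $\{0\}$ suffices, because $|\sigma_x|\le2R$.

Suppose $q\ge1$. Write $v=(z/\|z\|_2,Rs)$, where $z$ lies on one of the $2n$ faces of $[-1,1]^n$ and $s\in[-1,1]$. This identifies the parameter space with $2n$ copies of $[-1,1]^n$. Relative to the uniform probability measure on these copies, $\mu$ has density proportional to $\|z\|_2^{-n}$, so the density is at least $n^{-n/2}$. Partition each copy into $q^n$ equal cubes, and take the functions that are affine in $(z,s)$ on each cube.

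For an affine function $f$ on a cube, the maximum of $f^2$ is at most $1+3n$ times its average. Hence
$$k(v,v)=\sup_f\frac{f(v)^2}{\|f\|_{L^2(\mu)}^2}\le(1+3n)\,2n\,q^nn^{n/2}\le(8\sqrt n\,q)^n\le d.$$

In the coordinates $(z,s)$, the function $y=w^\top x+b$ has gradient norm at most $\sqrt2R$ and Hessian norm at most $4R$. On a cube where $y$ has no zero, the affine Taylor polynomial at the center approximates $\sigma_x$ within $2Rn/q^2$. On the other cubes $|y|\le3R\sqrt n/q$, and we approximate $\sigma_x$ by $0$. Since $b$ is uniform, these cubes have total measure at most $3\sqrt n/q$. The squared error is therefore at most $31R^2n^2q^{-3}$. Finally, $q\ge d^{1/n}/(16\sqrt n)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:relu}}

We use one result of Foss and Lamperski \cite[Lemma 9 and Appendix B.3]{foss}: \emph{if $\|g\|_{F^{n+3}}\le\rho$, then $g(x)=\int\ell\sigma_x\,d\mu$ for almost all $x\in B_R$, for a function $\ell$ with $|\ell|\le C_\Theta$.} By continuity, the identity holds on all of $B_R$. The symmetry $v\mapsto-v$ gives $\int(4/R)\sign(b)\,\sigma_x\,d\mu=1$, and $4|\xi|/R\le C_\Theta$. So, after changing $\ell$,
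$$\psi^\star(x)=\int\ell\sigma_x\,d\mu\quad(x\in B_R),\qquad|\ell|\le2C_\Theta.$$

\emph{A bound in expectation.} We adapt the multilevel Monte Carlo method of Krieg \cite{krieg}. Consider $m_0\ge1$ of the neurons $v_i=(w_i,b_i)$. Let $J$ be the largest integer with $2^{J+1}-1\le m_0$, so that $2^J\ge m_0/4$. Form disjoint batches $I_J,\dots,I_0$ with $|I_j|=2^j$. Let $\Pi_j$ and $k_j$ come from Lemma~\ref{lem:space} with $d=2^j/32$; in particular $k_0=0$. Starting from $\ell_J=\ell$, define for $j=J,\dots,0$
$$\theta_i=2^{-j}\ell_j(v_i)\ \ (i\in I_j),\qquad M_j=\ell_j\mu-\sum_{i\in I_j}\theta_i\delta_{v_i},\qquad\ell_{j-1}(v)=\int k_j(v,v')\,M_j(dv').$$
Unused neurons receive coefficient $0$. Since $\int\Pi_j\sigma_x\,dM_j=\int\ell_{j-1}\sigma_x\,d\mu$ and $\ell_{-1}=0$, the following sum telescopes:
\begin{equation}\label{eq:telescope}
\sum_{j=0}^J\int(\sigma_x-\Pi_j\sigma_x)\,dM_j=\psi^\star(x)-\sum_i\theta_i\sigma_x(v_i).
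\end{equation}

The function $\ell_j$ depends only on the batches $I_J,\dots,I_{j+1}$. Let $\lambda_j=\sup_v\E[\ell_j(v)^2]$. For a fixed bounded $f$, the variable $\int f\,dM_j$ has mean zero given those batches, and its second moment is at most $2^{-j}\lambda_j\|f\|_{L^2(\mu)}^2$. Taking $f=k_j(v,\cdot)$, whose squared norm is $k_j(v,v)$, gives $\lambda_{j-1}\le\lambda_j/32$. Hence $\lambda_j\le4C_\Theta^2\,32^{j-J}$. The terms of \eqref{eq:telescope} are orthogonal and $2^{1+3/n}\le16$, so
\begin{align*}
\E\|\phi^\top\theta-\psi^\star\|_\Q^2&\le CR^2n^{7/2}\sum_j\lambda_j2^{-j(1+3/n)}\le Cn^{7/2}R^2C_\Theta^2m_0^{-1-3/n},\\
\E\|\theta\|_2^2&\le\sum_j2^{-j}\lambda_j\le18C_\Theta^2/m_0.
\end{align*}
By Markov's inequality, with probability at least $3/4$ both quantities are at most $8$ times these bounds. Call this event a success.

\emph{A bound with high probability.} Let $L=\lceil8\log(1/\delta)\rceil\le8\log(e/\delta)$. If $m<L$, take $\theta^\circ=0$, which suffices because $|\psi^\star|\le4RC_\Theta$. Otherwise, apply the construction to $L$ disjoint groups of $m_0=\lfloor m/L\rfloor\ge m/(2L)$ neurons. By Hoeffding's inequality, at least $L/2$ groups succeed with probability at least $1-e^{-L/8}\ge1-\delta$. Let $\theta^\circ$ be the average of the successful coefficient vectors. The error bound follows by convexity. The vectors have disjoint supports, so $\|\theta^\circ\|_2^2\le(2/L)\cdot144C_\Theta^2/m_0\le576C_\Theta^2/m$.
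\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:cos}}

Keeping the low frequencies and sparsifying the rest is a classical idea; see \cite{devore}. We first periodize $g$ with a cutoff chosen to avoid factors exponential in $n$.

Let $h_a$ be the uniform density on $[-a,a]$, let $L=n(R+p^2)$, and set
$$\chi_1=\mathbf 1_{[-L-R-p^2,\,L+R+p^2]}*h_L*h_p^{*p},\qquad\chi(x)=\prod_{i=1}^n\chi_1(x_i).$$
Then $\chi=1$ on $B_R$, and $\chi$ is supported in $(-\Lambda/2,\Lambda/2)^n$. By Cauchy--Schwarz and Plancherel, the convolution of the first two factors of $\chi_1$ has a Fourier transform of $L^1$ norm at most $(1+1/n)^{1/2}$. Its $n$-fold tensor product thus contributes at most $e^{1/2}$. For the remaining factors we use $(\sin t/t)^2\le(1+t^2/3)^{-1}$. With $t=2\pi\|\omega\|_2$, the product of their Fourier transforms over all coordinates is bounded in modulus by
$$(1+p^2t^2/3)^{-p/2}\le(1+3/p^2)^{p/2}(1+t)^{-p}\le e^{1/2}(1+t)^{-p}.$$
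Therefore $\int|\hat\chi(\omega)|(1+2\pi\|\omega\|_2)^p\,d\omega\le e$, and \eqref{eq:envelope} gives $|\widehat{\chi g}|\le e\bar g$.

The $\Lambda$-periodic extension of $\chi g$ is continuous, with summable Fourier coefficients $z_\nu=\Lambda^{-n}\widehat{\chi g}(\nu/\Lambda)$. Put $c_\nu=\sqrt2(\mathrm{Re}\,z_\nu-\mathrm{Im}\,z_\nu)-\sqrt2\,\xi\mathbf 1_{\nu=0}$. Since $z_{-\nu}=\overline{z_\nu}$,
\begin{equation}\label{eq:series}
\psi^\star(x)=\sum_{\nu\in\Z^n}c_\nu\cos(2\pi\nu^\top x/\Lambda-\pi/4)\quad(x\in B_R),\qquad|c_\nu|\le\bar a_\nu.
\end{equation}

We have $(1+\pi\sqrt n/\Lambda)^p\le e^{\pi/32}\le7/6$. So by \eqref{eq:envelope}, $6\Lambda^{-n}\bar g(\nu/\Lambda)$ is at most $7$ times the integral of $\bar g$ over the cube of side $1/\Lambda$ centered at $\nu/\Lambda$. It follows that $\sum_ia_i=\sum_\nu\bar a_\nu\le14K/3+K\le6K$. If $\cK_d=\{-N,\dots,N\}^n$, then $2N+1\ge d^{1/n}/3$ by maximality, and so
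$$\tau(d)\le\frac{7K}6\left(\frac{\Lambda}{\pi(2N+1)}\right)^3\le2K\Lambda^3d^{-3/n}.$$
For $d\le m$, let $I$ index the frequencies in $\cK_d$; the other weights sum to $\tau(d)$. For $d>m$, let $I$ contain all indices.

Finally, take $u_i^\circ=c_{\nu_i}/\bar a_{\nu_i}$. The random part of $\Psi_{u^\circ}$ is an average of $m$ independent functions bounded by $\tau(m)$. Their mean is the part of \eqref{eq:series} outside $\cK_m$. Thus $\E\|\Psi_{u^\circ}-\psi^\star\|_\Q\le\tau(m)/\sqrt m$, and changing one frequency changes this norm by at most $2\tau(m)/m$. By the bounded differences inequality, with probability at least $1-\delta$,
$$\|\Psi_{u^\circ}-\psi^\star\|_\Q^2\le\frac{\tau(m)^2}m\Big(1+\sqrt{2\log(1/\delta)}\Big)^2\le\frac{3\tau(m)^2\log(e/\delta)}m.$$
The bound on $\tau(m)$ completes the proof.
\hfill$\blacksquare$

\section{Proof of the Main Result}\label{app:main}

Throughout this appendix we condition on $\cH$. Let $F(u)=\cE(\Psi_u)$. We use the inner product $\langle u,u'\rangle_a=\sum_ia_iu_iu_i'$, for which $\Pi_U$ is still coordinatewise clipping. Then
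$$\Psi_u(x)=\langle u,\varphi(x)\rangle_a,\qquad\|\varphi(x)\|_a^2\le B,\qquad|\Psi_u|\le B,\qquad|\psi^\star|\le B,$$
and $U$ has squared diameter at most $4B$. The function $F$ is convex. Its gradient in this inner product is $\nabla F(u)=\E_\Q[e^{\Psi_u}\varphi]-\E_\Prob[\varphi]$, which is $Be^B$-Lipschitz on $U$.

\subsection{Error of the Averaged Gradient}

Fix an epoch, condition on all earlier epochs, and write $\bar u=\bar u_l$. The first $N$ samples of the epoch define a linear functional on $L^2(\Q)$,
$$\cN(f)=\frac1N\sum_k\Big(e^{\Psi_{\bar u}(y_k)}f(y_k)-f(x_k)\Big)-\E_\Q[e^{\Psi_{\bar u}}f]+\E_\Prob[f].$$
It has mean zero, and $\E[\cN(f)^2]\le2e^{2B}\|f\|_\Q^2/N$. The next lemma is an offset bound in the spirit of \cite{liang}.

\begin{lemma}\label{lem:offset}
Let $I$ be a set of indices, and let $A_I=\sum_{i\notin I}a_i$. There is a random variable $Z$ with $\E[Z]\le8e^{3B}|I|/N+3e^BA_I/\sqrt N$ such that, for all $u,u^\circ\in U$,
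$$\cN(\Psi_{u^\circ}-\Psi_u)\le\tfrac14\big(F(u)+F(u^\circ)\big)+Z.$$
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection in $L^2(\Q)$ onto the span of $\{\varphi_i:i\in I\}$, and let $Y$ be the norm of $\cN$ on this span. Expanding in an orthonormal basis gives $\E[Y^2]\le2e^{2B}|I|/N$. For $f=\Psi_{u^\circ}-\Psi_u$,
$$\cN(f)=\cN(\Pi f)+\sum_{i\notin I}a_i(u_i^\circ-u_i)\,\cN(\varphi_i-\Pi\varphi_i)\le Y\|f\|_\Q+2\sum_{i\notin I}a_i|\cN(\varphi_i-\Pi\varphi_i)|.$$
Lemma~\ref{lem:gap}(a) gives $\|f\|_\Q^2\le4e^B(F(u)+F(u^\circ))$. Hence $Y\|f\|_\Q\le\frac14(F(u)+F(u^\circ))+4e^BY^2$. Take $Z=4e^BY^2+2\sum_{i\notin I}a_i|\cN(\varphi_i-\Pi\varphi_i)|$, and use $\|\varphi_i-\Pi\varphi_i\|_\Q\le1$.
\end{proof}

\subsection{Convex Optimization Analysis}

\begin{lemma}\label{lem:epoch}
For every $u^\circ\in U$ and every set of indices $I$, conditionally on the earlier epochs,
$$\E[F(\bar u_{l+1})]\le\frac14F(\bar u_l)+2F(u^\circ)+27e^{3B}\frac{|I|+1}N+5e^B\frac{A_I}{\sqrt N}.$$
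\end{lemma}

\begin{proof}
Let $\widetilde F(u)=F(u)+\cN(\Psi_u)$. The bracket in \eqref{eq:inner} equals $\nabla\widetilde F(u_t)+\zeta_t$, where $\zeta_t$ has mean zero given the samples before $y_t'$. By Lemma~\ref{lem:gap}(a), the conditional mean of $\|\zeta_t\|_a^2$ is at most
$$B\|e^{\Psi_{u_t}}-e^{\Psi_{\bar u}}\|_\Q^2\le4Be^B\big(F(u_t)+F(\bar u)\big)=\frac{F(u_t)+F(\bar u)}{16\gamma}.$$
Write $s_t=u_{t+1}-u_t$ and $d_t=\|u_t-u^\circ\|_a^2$. Using smoothness and convexity, then the optimality condition of the projection, and then Young's inequality,
\begin{align*}
\widetilde F(u_{t+1})-\widetilde F(u^\circ)&\le\langle\nabla\widetilde F(u_t),u_{t+1}-u^\circ\rangle_a+\frac{\|s_t\|_a^2}{4\gamma}\\
&\le\frac{d_t-d_{t+1}}{2\gamma}-\frac{\|s_t\|_a^2}{4\gamma}-\langle\zeta_t,u_{t+1}-u^\circ\rangle_a\\
&\le\frac{d_t-d_{t+1}}{2\gamma}+\gamma\|\zeta_t\|_a^2-\langle\zeta_t,u_t-u^\circ\rangle_a.
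\end{align*}
By Lemma~\ref{lem:offset}, the left side is at least $\frac34F(u_{t+1})-\frac54F(u^\circ)-Z$. Let $S=\frac1N\sum_{t=1}^N\E[F(u_t)]$. Average over $t$ and take expectations. Since $F\ge0$ and $d_0\le4B$,
$$\frac34S\le\frac54F(u^\circ)+\E[Z]+\frac{128B^2e^B}N+\frac{S+2F(\bar u)}{16}.$$
Now solve for $S$, using $128B^2e^B\le18e^{3B}$. Convexity gives $\E[F(\bar u_{l+1})]\le S$.
\end{proof}

The next lemma is the standard energy inequality for the least mean squares rule \cite{hassibi}.

\begin{lemma}\label{lem:lms}
For every $\theta^\circ\in\Theta$,
$$\E\|\phi^\top(\bar\theta_T-\theta^\circ)\|_\Q^2\le\frac{(48RC_\Theta)^2}T+\frac1T\sum_{k=1}^T\E\|\phi^\top\theta^\circ-\Psi^{(k)}\|_\Q^2.$$
\end{lemma}

\begin{proof}
Let $r_k=\phi(y_k)^\top\theta_k-\Psi^{(k)}(y_k)$ and $r_k^\circ=\phi(y_k)^\top\theta^\circ-\Psi^{(k)}(y_k)$. Since $\alpha\|\phi(y_k)\|_2^2\le1$,
$$\|\theta_{k+1}-\theta^\circ\|_2^2-\|\theta_k-\theta^\circ\|_2^2\le-2\alpha r_k(r_k-r_k^\circ)+\alpha r_k^2=\alpha(r_k^\circ)^2-\alpha(r_k-r_k^\circ)^2.$$
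Sum over $k$ and use $\|\theta^\circ\|_2^2/\alpha\le(48RC_\Theta)^2$. Then take expectations, noting that $y_k$ is independent of $(\theta_k,\Psi^{(k)})$, and apply convexity.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Propositions~\ref{prop:relu} and \ref{prop:cos} with $\delta/2$, and fix $\cH$ for which both $\theta^\circ$ and $u^\circ$ exist. By Lemma~\ref{lem:gap}(a) and $18K^2\le e^{2B}$,
$$3F(u^\circ)\le\Lambda^6e^{3B}m^{-1-6/n}\log(6/\delta).$$

\emph{Part (b).} In Lemma~\ref{lem:epoch}, choose $I$ from Proposition~\ref{prop:cos} with $d=N^{n/(2n+6)}$. Then $d/N=d^{-3/n}N^{-1/2}=N^{-\beta}$. Let $\Gamma=\Lambda^3e^{3B}$. Since $\Lambda\ge128$ and $K\le e^{2B}/12$, we have $81e^{3B}+10e^BK\Lambda^3\le\Gamma$. Therefore
$$\E[F(\bar u_{l+1})]\le\tfrac14\E[F(\bar u_l)]+2F(u^\circ)+\Gamma2^{-\beta l}.$$
As $F(\bar u_0)=D\le B$, induction gives $\E[F(\bar u_l)]\le3F(u^\circ)+4\Gamma2^{-\beta l}$. A step $k$ in epoch $l$ has $k\le2^{l+2}$, so $\E[\cE(\Psi^{(k)})]\le3F(u^\circ)+16\Gamma k^{-\beta}$. Also $\sum_{k\le T}k^{-\beta}\le8T^{1-\beta}$. Hence
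\begin{equation}\label{eq:average}
\E[\cE(\Psi^{(T)})]\le\epsilon_{m,T},\qquad\frac1T\sum_{k=1}^T\E[\cE(\Psi^{(k)})]\le\epsilon_{m,T}.
\end{equation}
Since $\cG\le\cE$, this proves (b).

\emph{Part (a).} Let $B'=48RC_\Theta$ and $\varrho=\|\phi^\top\theta^\circ-\psi^\star\|_\Q^2$. By Lemma~\ref{lem:gap}(a),
$$\|\phi^\top\theta^\circ-\Psi^{(k)}\|_\Q^2\le2\varrho+4e^B\cE(\Psi^{(k)}).$$
Both $|\phi^\top\bar\theta_T|$ and $|\psi^\star|$ are at most $B'$. So Lemma~\ref{lem:gap}(a), Lemma~\ref{lem:lms} and \eqref{eq:average} give
$$\E[\cG(\phi^\top\bar\theta_T)]\le e^{B'}\Big(\E\|\phi^\top(\bar\theta_T-\theta^\circ)\|_\Q^2+\varrho\Big)\le e^{B'}\Big(\frac{B'^2}T+3\varrho+4e^B\epsilon_{m,T}\Big).$$
Insert the bound on $\varrho$ from Proposition~\ref{prop:relu}. The claim follows from $4K\le RC_\Theta$, $n^{7/2}\le\Lambda^6$ and $(RC_\Theta)^2\le e^{2RC_\Theta}$.

\emph{Part (c).} Let $D_T^\star=\frac1T\sum_{k}(\psi^\star(x_k)-e^{\psi^\star(y_k)}+1)$. This is an average of i.i.d.\ variables with mean $D$ and variance $V$. Given the past, the $k$th summand of $T(\widehat D_T-D_T^\star)$ has mean $-\cE(\Psi^{(k)})$. Its conditional variance is at most
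$$e^B\|\Psi^{(k)}-\psi^\star\|_\Q^2+\|e^{\Psi^{(k)}}-e^{\psi^\star}\|_\Q^2\le4e^{2B}\cE(\Psi^{(k)}).$$
By orthogonality of martingale differences, \eqref{eq:average}, and $e^{2B}/T\le\epsilon_{m,T}$,
$$\E|\widehat D_T-D_T^\star|\le\epsilon_{m,T}+2e^B\sqrt{\epsilon_{m,T}/T}\le3\epsilon_{m,T}.$$
This proves (c).

If $m/T^{n/(2n+12)}\to\infty$, then $\sqrt T\epsilon_{m,T}\to0$ for each fixed $\delta$. Since $\delta$ is arbitrary, $\sqrt T(\widehat D_T-D_T^\star)\to0$ in probability. The central limit theorem for $D_T^\star$ gives the last claim.
\hfill$\blacksquare$

\section{Proof of the Lower Bounds}\label{app:lower}

In this appendix, the constants $c$ and $C$ may depend on $(n,R,\rho)$.

\subsection{A Test Function Orthogonal to All Neurons}

Let $R=1$. For $v=(w,b)\in\Sph^{n-1}\times\R$, let $\cR u(v)$ be the integral of $u$ over the hyperplane $H_v=\{x:w^\top x+b=0\}$. For $u\in C_c^\infty(\R^n)$, integration by parts gives
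\begin{equation}\label{eq:green}
\int\Delta u(x)\,\sigma(w^\top x+b)\,dx=\cR u(v).
\end{equation}

\begin{lemma}\label{lem:test}
For all sufficiently large $m$, with probability at least $1/2$ there is a smooth function $u$, supported in $B_1$, such that
$$\cR u(v_i)=0\ \ (1\le i\le m),\qquad\int u\ge\frac12,\qquad\|\Delta u\|_{L^2}^2+\|\Delta u\|_{L^\infty}\le Cm^{1+3/n}.$$
\end{lemma}

We start from a fixed bump and cancel its hyperplane integrals with thin oscillating packets. Localization estimates related to Step 1 appear in \cite{liu26,wang}. The additional work is needed because independent neurons form clusters.

\begin{proof}
If $n=1$, the points $H_{v_i}$ cut $[-1,1]$ into at most $m+1$ intervals. Those of length at least $1/(m+1)$ have total length at least $1$. Place on each of them a rescaled bump with average value $1$. Then $\int u\ge1$ and $|u''|\le Cm^2$, which proves the claim.

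Now let $n\ge2$. Set
$$h=m^{-1/n},\qquad J=n(3n+6),\qquad L=J+2n+3,\qquad d(v,v')=\min\{\|v-v'\|_2,\|v+v'\|_2\}.$$

\emph{Step 1: packets.} Fix a smooth $\chi\ge0$, supported in $B_1$ and equal to $1$ on $B_{3/4}$. Fix $\zeta$ with $\zeta(0)=1$ that is the $L$th derivative of a function in $C_c^\infty(-1,1)$. For $|b|\le1/2$ and $0<s\le h$, put
$$u_{v,s}(x)=\frac{\chi(x)}{\cR\chi(v)}\,\zeta\Big(\frac{w^\top x+b}s\Big).$$
The denominator is bounded below, and $\cR u_{v,s}(v)=1$. We claim that
\begin{gather}
|\cR u_{v,s}(v')|+s\|\nabla\cR u_{v,s}(v')\|_2\le C\big(1+d(v,v')/s\big)^{-L},\label{eq:p1}\\
|\langle\Delta u_{v,s},\Delta u_{v',s'}\rangle_{L^2}|\le C(ss')^{-3/2}\big(1+d(v,v')/h\big)^{-L},\label{eq:p2}\\
\Big|\int u_{v,s}\Big|\le Cs^L,\qquad\|\Delta u_{v,s}\|_{L^\infty}\le Cs^{-2},\label{eq:p3}
\end{gather}
where the gradient is taken in $v'$ along $\Sph^{n-1}\times\R$.

First consider the integral over $H_{v'}$ of $A(x)\zeta^{(j)}((w^\top x+b)/s)$. Here $j\le4$, and $A$ is supported in $B_1$ with derivatives up to order $L$ bounded by $C$. Choose the sign of $v'$ so that $w^\top w'\ge0$. Let $\vartheta$ be the length of the projection of $w$ onto $(w')^\perp$, so that $\|w-w'\|_2\le\sqrt2\vartheta$. If the integral is nonzero, then $|b-b'|\le s+\|w-w'\|_2$, and hence $d(v,v')\le s+3\vartheta$. Integrating by parts $L$ times along this projection bounds the integral by
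$$C\min\{1,(s/\vartheta)^L\}\le C(1+d(v,v')/s)^{-L}.$$

This proves the first half of \eqref{eq:p1}. A derivative in $v'$ rotates or translates the hyperplane. It therefore replaces the integrand by its derivative along a bounded affine vector field, which gives integrals of the same kind with a factor of at most $1/s$. This proves the second half.

For \eqref{eq:p2}, suppose $s'\le s$. Write the inner product as $\int u_{v',s'}\Delta^2u_{v,s}$, and slice it by the hyperplanes $H_{(w',b'-t)}$ with $|t|\le s'$. The same estimate bounds it by $Cs's^{-4}(1+d(v,v')/s)^{-L}$, and $s's^{-4}\le(ss')^{-3/2}$. The first bound in \eqref{eq:p3} follows by integrating by parts along $w$. The second is immediate.

\emph{Step 2: scales.} Write
$$d_{ij}=d(v_i,v_j),\qquad\omega_{ij}=(1+d_{ij}/h)^{-1},\qquad N_i=\sum_{j=1}^m\omega_{ij}^{n+1}\ge1.$$
Almost surely $d_{ij}>0$ for $i\ne j$. The triangle inequality gives $\omega_{ik}\ge\omega_{ij}\omega_{jk}$, so $N_i\ge\omega_{ij}^{n+1}N_j$. Consequently,
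\begin{equation}\label{eq:rowsum}
\sum_iN_i^{-1}\omega_{ij}^{2n+2}\le1\qquad\text{for every }j.
\end{equation}

Call $i$ \emph{inner} if $|b_i|\le1/2$. For inner $i$, let $r_i\le q_i$ be the distances from $v_i$ to the nearest and second nearest other inner parameters. We truncate both at $h$, and set them to $h$ if the neighbor does not exist. Two inner indices $i,i'$ form a \emph{pair} if $4d_{ii'}$ is smaller than $h$, and smaller than $d_{ik}$ and $d_{i'k}$ for every other inner $k$. Pairs are disjoint. An unpaired inner index has $r_i\ge q_i/5$, since otherwise it would be paired with its nearest neighbor.

The inner indices are thus divided into groups of size one or two. Choose a \emph{leader} in each group. Let $\epsilon\in(0,1/6]$ be a constant to be fixed in Step 3; until then, $C$ does not depend on $\epsilon$. For a leader $i$, and for its partner $i'$ if there is one, define
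\begin{align*}
\tau_i&=1,&s_i&=\epsilon q_i/N_i,&\lambda_i(f)&=f(v_i),\\
\tau_{i'}&=\min\{1,r_i/s_i\},&s_{i'}&=\epsilon\tau_{i'}s_i,&\lambda_{i'}(f)&=\big(f(v_{i'})-f(v_i)\big)/\tau_{i'}.
\end{align*}
For smooth $f$ with $f(-v)=f(v)$, the mean value theorem gives
\begin{equation}\label{eq:functional}
|\lambda_{i'}(f)|\le C\sup_{d(v,v_i)\le r_i}\big(|f(v)|+s_i\|\nabla f(v)\|_2\big).
\end{equation}
For all inner $i$ and $j$, let $u_i=\tau_iu_{v_i,s_i}$ and $M_{ji}=\lambda_j(\cR u_i)$.

\emph{Step 3: interpolation at the inner parameters.} The diagonal block of $M$ for an unpaired index is $1$. For a pair, \eqref{eq:p1}, \eqref{eq:functional} and $s_{i'}\le\epsilon r_i$ give
$$M_{ii}=1,\qquad|M_{i'i}|\le C,\qquad|M_{ii'}|\le C\epsilon,\qquad|M_{i'i'}-1|\le C\epsilon.$$
So for small $\epsilon$, all diagonal blocks have inverses bounded by $C$.

Let $i$ and $j$ lie in different groups, with leaders $\bar\imath$ and $\bar\jmath$, and let $\bar d=d_{\bar\imath\bar\jmath}$. Both $q_{\bar\imath}$ and $q_{\bar\jmath}$ are at most $5\bar d$, and both groups have diameter at most $\bar d/4$. Thus every point used to bound $\lambda_j$ is at distance at least $\bar d/2$ from $v_i$. Moreover,
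$$s_{\bar\jmath}\le\bar d,\qquad\frac{s_i}{\bar d}\le\frac{\epsilon}{N_{\bar\imath}}\min\{5,h/\bar d\}\le\frac{6\epsilon\,\omega_{\bar\imath\bar\jmath}}{N_{\bar\imath}}.$$
Passing from a leader to its partner changes $\omega$ and $N$ by bounded factors. Hence \eqref{eq:p1} and \eqref{eq:functional} give
$$|M_{ji}|\le C(s_i/\bar d)^{L-1}\le C\epsilon N_i^{-1}\omega_{ij}^{L-1}.$$

For all $i\le m$, set $W_i=(1+\max\{0,|b_i|-1/4\}/h)^{-J}$. Then $W_i\omega_{ij}^J\le W_j$. By \eqref{eq:rowsum}, the part of $M$ outside the diagonal blocks has operator norm at most $C\epsilon$ for the norm $\max_i|z_i|/W_i$. The weights within a pair are comparable. So we may fix $\epsilon$, depending only on $n$, such that $M^{-1}$ exists and has operator norm at most $C$.

Fix a smooth $u_0$, supported in $B_{1/4}$, with $\int u_0=1$. The numbers $\lambda_j(\cR u_0)$ are bounded, and they vanish if $|b_j|>1/4+h$. Thus $|\lambda_j(\cR u_0)|\le CW_j$. Solving $Mz=(\lambda_j(\cR u_0))_j$ gives $|z_i|\le CW_i$, and
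$$\tilde u=u_0-\sum_{i\ \mathrm{inner}}z_iu_i\qquad\text{satisfies}\qquad\cR\tilde u(v_j)=0\quad\text{for all inner }j.$$
By \eqref{eq:p3}, $\int\tilde u\ge1-Cmh^L\ge 1-C/m$.

\emph{Step 4: the other parameters.} If $|b_j|>1/2$, then \eqref{eq:p1} gives
$$|\cR\tilde u(v_j)|\le C\sum_iW_i\omega_{ij}^L\le CmW_j\le Cmh^J.$$
Let $t=m^{-3}$. The biases are uniform and independent. So by a union bound, with probability at least $1-2/m$, the following holds for every $j$: the ball of radius $t$ about $-b_jw_j\in H_{v_j}$ lies in $B_1$ and meets no other hyperplane $H_{v_k}$. In this ball take a rescaled bump $p_j$ with $\cR p_j(v_j)=1$ and $|p_j|+|\Delta p_j|\le Ct^{-n-1}$. Set
$$u=\tilde u-\sum_{j:\,|b_j|>1/2}\cR\tilde u(v_j)\,p_j.$$
Now $\cR u(v_j)=0$ for all $j$. The correction and its Laplacian are bounded by $Cm^2h^Jt^{-n-1}=C/m$. In particular, $\int u\ge1/2$ for large $m$.

\emph{Step 5: the size of $\Delta u$.} Apply \eqref{eq:p2} together with $2ab\le a^2+b^2$, and \eqref{eq:p3} together with $s_i\le\tau_i$. This gives
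$$\|\Delta u\|_{L^2}^2+\|\Delta u\|_{L^\infty}\le C+C\sum_{i\ \mathrm{inner}}N_i\tau_i^2s_i^{-3}.$$
For the partner $i'$ of a leader $i$, we have $\tau_{i'}^2s_{i'}^{-3}=\epsilon^{-3}\max\{s_i^{-3},r_i^{-1}s_i^{-2}\}$. Since $r_i\le q_i$, the sum is at most $CS$, where
$$S=\sum_{i\ \mathrm{inner}}N_i^4\,r_i^{-1}q_i^{-2}.$$
Using $h^3r_i^{-1}q_i^{-2}\le(h/r_i)^{3/2}(h/q_i)^{3/2}$ and $N_i^4\le24e^{N_i}$, we get
$$h^3N_i^4r_i^{-1}q_i^{-2}\le C\prod_{j\ne i}X_{ij},\qquad X_{ij}=\max\{1,h/d_{ij}\}^{3/2}\exp(\omega_{ij}^{n+1}).$$
Given $v_i$, the factors are independent, and $\Pr(d_{ij}\le r\mid v_i)\le Cr^n$ for all $r>0$. Because $n>3/2$, summing over dyadic shells gives
$$\E[X_{ij}\mid v_i]\le1+\E\big[2\omega_{ij}^{n+1}+e\,(h/d_{ij})^{3/2}\mathbf 1_{d_{ij}<h}\,\big|\,v_i\big]\le1+Ch^n=1+C/m.$$
Therefore $\E[S]\le Cmh^{-3}=Cm^{1+3/n}$. By Markov's inequality, $S\le Cm^{1+3/n}$ with probability at least $3/4$. Intersecting with the event of Step 4 proves the lemma.
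\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\chi_0\in C_c^\infty(\R^n)$ equal $1$ on $B_R$. In each example below, $d\Prob/d\Q$ is proportional to $e^g$ with $|g|\le1/2$ on $\Omega$. Hence $|\psi^\star|\le1$, and Lemma~\ref{lem:gap}(b) applies.

\emph{Part (a).} Let $\Q$ be uniform on $B_R$, and let $g(x)=c_0\chi_0(x)\|x/R\|_2^2$. For small $c_0>0$ the pair is admissible. Rescaling $x$ and the biases does not change the infimum of $\cG$, so we may take $R=1$. Let $u$ come from Lemma~\ref{lem:test}, and set $\eta=\lambda\Delta u$ with $\lambda=c_1m^{-1-3/n}$. Then $\E_\Q[\eta]=0$, and $|\eta|\le1/3$ if $c_1$ is small. By \eqref{eq:green}, $\E_\Q[\eta\,\phi^\top\theta]=0$ for every $\theta$. Also $\int\|x\|_2^2\,\Delta u=2n\int u\ge n$. So Lemma~\ref{lem:gap}(b) gives
$$\inf_\theta\cG(\phi^\top\theta)\ge\frac{nc_0\lambda-3C\lambda^2m^{1+3/n}}{\mathrm{vol}(B_1)}\ge c\,m^{-1-3/n}$$
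for small $c_1$. Removing neurons can only increase the infimum. So the finitely many small values of $m$ are covered by decreasing $c$.

\emph{A family for parts (b) and (c).} Let $\Q$ be uniform on $[-R',R']^n$ with $R'=R/\sqrt n$. For an integer $N\ge1$, the $N^n$ functions
$$e_\nu(x)=\sqrt2\cos(\pi\nu^\top x/R'),\qquad\nu\in\{1,\dots,N\}^n,$$
are orthonormal in $L^2(\Q)$ and have mean zero. For a sign vector $\varepsilon$, set
$$g_\varepsilon=a\chi_0\sum_\nu\varepsilon_\nu e_\nu,\qquad a=c_0N^{-n-3}.$$
For these $\nu$ we have $1+(2\pi\|\omega\|_2)^{n+3}\le CN^{n+3}(1+\|\omega\pm\nu/(2R')\|_2)^{n+3}$. Since $\hat\chi_0$ decays rapidly,
$$\|g_\varepsilon\|_{F^{n+3}}\le CaN^{n+3}\sup_\omega\sum_{\nu\in\Z^n}\Big|\hat\chi_0\Big(\omega-\frac\nu{2R'}\Big)\Big|\Big(1+\Big\|\omega-\frac\nu{2R'}\Big\|_2\Big)^{n+3}\le Cc_0.$$
Fix $c_0\le1/10$ so that this is at most $\rho$. On the cube, $|g_\varepsilon|\le\sqrt2aN^n\le1/2$. All the resulting pairs $(\Prob_\varepsilon,\Q)$ are admissible.

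\emph{Part (b).} We use Assouad's argument \cite{tsybakov} with $N=\lceil T^{1/(2n+6)}\rceil$. Let $\widehat\varepsilon_\nu$ be the sign of $\E_\Q[\widehat\psi e_\nu]$, with ties broken arbitrarily. Let $\mathcal M=\{\nu:\widehat\varepsilon_\nu\ne\varepsilon_\nu\}$ and $\eta=\frac a6\sum_{\nu\in\mathcal M}\varepsilon_\nu e_\nu$. Then $|\eta|\le1/3$ and $\E_\Q[\eta\widehat\psi]\le0$. So Lemma~\ref{lem:gap}(b) gives $\cG(\widehat\psi)\ge a^2|\mathcal M|/12$.

Suppose $\varepsilon$ and $\varepsilon'$ differ in one coordinate. Their log density ratios then differ by at most $4\sqrt2a$. The divergence $D_{KL}(\Prob_\varepsilon\|\Prob_{\varepsilon'})$ is the gap $\cE$ of the pair $(\Prob_\varepsilon,\Q)$ at $\log(d\Prob_{\varepsilon'}/d\Q)$, so it is at most $44a^2$ by Lemma~\ref{lem:gap}(a). Since $Ta^2\le1/100$, Pinsker's inequality bounds the total variation distance between the two laws of the data by $1/2$. Thus, for uniformly random $\varepsilon$, each $\nu$ belongs to $\mathcal M$ with probability at least $1/4$. Some $\varepsilon$ therefore has
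$$\E[\cG(\widehat\psi)]\ge a^2N^n/48=c_0^2N^{-n-6}/48\ge c\,T^{-\beta}.$$

\emph{Part (c).} Take $N=\lceil(2m)^{1/n}\rceil$. Let $\Pi$ be the orthogonal projection of $\R^{N^n}$ onto the vectors $z$ for which $\sum_\nu z_\nu e_\nu$ is orthogonal to $\cV$ in $L^2(\Q)$. Its rank is at least $N^n-m\ge N^n/2$. Put $\eta=\frac a6\sum_\nu(\Pi\varepsilon)_\nu e_\nu$. By Cauchy--Schwarz, $|\eta|\le\sqrt2aN^n/6\le1/3$. Lemma~\ref{lem:gap}(b) gives
$$\inf_{\psi\in\cV}\cG(\psi)\ge a^2\|\Pi\varepsilon\|_2^2/12.$$
The average of $\|\Pi\varepsilon\|_2^2$ over $\varepsilon$ is the rank of $\Pi$. So some $\varepsilon$ has $\E[\inf_{\psi\in\cV}\cG(\psi)]\ge a^2N^n/24\ge c\,m^{-1-6/n}$.
\hfill$\blacksquare$

\end{document}
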